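# Unification and separation of level-set and Lagrangian conditions for global Pareto solutions to polynomial problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Mordukhovich asked whether level-set sufficient conditions for global Pareto optimality can be unified with those based on convexity. We study this question for polynomial problems over polytopes, measuring a condition by the degree of the sum-of-squares identities that verify it. Without equilibrium constraints, one Lagrangian condition subsumes both approaches, at the cost of a factor depending only on the number and degree of the objectives. With $p$ equilibrium variables, determined by an affine variational inequality on a cube with a P-matrix, the factor may also depend on $p$, but on no other dimension. For affine objectives its worst-case order is exactly $p$: level-set certificates of constant degree can replace Lagrangian certificates of degree linear in $p$, even when the lower level is a strongly convex quadratic program. Such a gap also occurs for Bellman equations with discount factor very close to one.

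*2020 Mathematics Subject Classification.* 90C29, 90C33, 90C23, 90C46, 14P10.

*Key words and phrases.* Multiobjective optimization, equilibrium constraints, sufficient optimality conditions, level sets, sums of squares, degree bounds.

## 1. Introduction

The subject of this paper is the relative strength of sufficient conditions for global Pareto optimality. We order $\mathbb R^m$ componentwise and write $z<z'$ if the inequality is strict in every component. A feasible point with objective value $\bar z$ is a *global Pareto maximizer* if no feasible value lies in $\bar z+(\mathbb R^m_+\setminus\{0\})$.

We consider problems with *geometric constraints*,

$$\text{maximize } f(x)\quad\text{subject to } x\in\Omega, \tag{1.1}$$

and problems with *equilibrium constraints*,

$$\text{maximize } f(x,y)\quad\text{subject to } 0\in F(x,y)+N(y;[0,1]^p),\quad x\in\Omega. \tag{1.2}$$

Here $\Omega$ is a polytope, $f$ consists of $m$ polynomials of degree at most $k$, and $N$ is the normal cone. The mapping $F$ is affine, and its Jacobian in $y$ is a P-matrix. We regard (1.1) as the case $p=0$ of (1.2).

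There are two established ways to pass from first-order information to global optimality. The conventional one combines stationarity at the candidate point with a convexity assumption. The other requires no convexity and imposes first-order conditions along the whole *level set* of the candidate. It goes back to Strekalovsky [18] and Hiriart-Urruty and Ledyaev [11]. Dutta [5] extended it to Lipschitz functions, and Bao and Mordukhovich [2, 3] to multiobjective problems. The paper [3] closes with the problem of unifying the two approaches.

Logical implication alone cannot settle this problem, since the definition of optimality already subsumes every sufficient condition. What matters is how hard the hypotheses are to verify. For polynomial data there is a standard measure of this: the degree of a Positivstellensatz identity that proves them. Identities of fixed degree correspond to semidefinite programs of polynomial size [12, 14].

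In Section 2 we define two such degrees. The *Lagrangian degree* $\mathrm{Lag}(\bar x)$ belongs to a multiplier rule with sum-of-squares multipliers, and it is finite exactly at global Pareto maximizers. The *level-set degree* $\mathrm{Lev}(\bar x)$ belongs to the level-set test. Our results are as follows.

- **Unification.** For (1.1), a verification in degree $d$ of any fixed sufficient condition that works along line segments yields $\mathrm{Lag}(\bar x)\le Cd$. The constant is independent of the dimension and of the number of facets of $\Omega$ (Theorem 3.3). This covers concavity with stationarity, as well as the level-set conditions of [3, Theorem 3.2] (Corollary 3.4).
- **Upper bounds under equilibrium constraints.** For (1.2) we have $\mathrm{Lag}(\bar x)\le C(m,k,p)\,\mathrm{Lev}(\bar x)$. For affine objectives the factor $2p+1$ suffices (Theorem 4.1).
- **Separation.** Growth of order $p$ is unavoidable. For every $m\ge1$ there are bilevel programs with affine objectives and a strongly convex quadratic lower level for which $\mathrm{Lev}(\bar x)\le10$ and $\mathrm{Lag}(\bar x)>p/6$ (Theorem 4.2).
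- **Maximum principles.** For some Markov decision processes with $p$ states and discount factor very close to one, maximizing the $p$ state values over nonpositive rewards gives $\mathrm{Lev}(\bar x)\le2$ and $\mathrm{Lag}(\bar x)$ of order $p$ (Theorem 4.3).

Thus, for fixed $m$ and $k$, the Lagrangian condition absorbs both approaches under polyhedral constraints. Under equilibrium constraints, the level-set approach can replace semidefinite programs of exponential size by ones of polynomial size. As usual for degree bounds, the lower estimates refer to a given polynomial description of the constraints, namely (2.2) below.

The unification rests on a general theorem for eliminating auxiliary unknowns from Positivstellensatz identities (Theorem 3.1). Its closest predecessor is the theory of weak inferences of Lombardi, Perrucci and Roy [13]. Theorem 4.2 uses Grigoriev's knapsack bound [8], while the lower bound in Theorem 4.3 is proved directly. Remarks 3.5 and 4.4 give detailed comparisons.

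Section 2 collects definitions and tools. Section 3 treats geometric constraints and Section 4 equilibrium constraints. Section 5 lists some open questions.

## 2. Tools of real algebra and certificates of optimality

A *system* $\mathcal A$ is a finite list of conditions $G\ge0$, $G>0$ or $G=0$ on real polynomials. Let $T_d(\mathcal A)$ be the cone of sums of terms of the following two kinds, each term having degree at most $d$:

- $q^2G_1\cdots G_j$, where $j\ge0$ and the $G_i$ are left-hand sides of inequalities of $\mathcal A$;
- $qG$, where $G=0$ is an equation of $\mathcal A$.

Here $q$ is an arbitrary polynomial. A *refutation of degree* $d\ge1$ is an inclusion $-\mu\in T_d(\mathcal A)$, where $\mu$ is a product of at most $d$ left-hand sides of strict inequalities. Repeated factors and the empty product $\mu=1$ are allowed. The Krivine–Stengle Positivstellensatz states that a system has no real solution if and only if it has a refutation; see [4, Section 4.4].

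Write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. If $z_i$ and $1-z_i$ belong to $T_1(\mathcal A)$ for all $i$, then

$$\|P\|\pm P(z)\in T_d(\mathcal A)\quad\text{whenever }\deg P\le d. \tag{2.1}$$

This follows from $1-z_1z_2\cdots z_j=(1-z_1)+z_1(1-z_2)+\cdots$.

Call $\mathcal A$ *compact* if it consists of nonstrict inequalities, some of which are affine and define a nonempty polytope. By the Farkas lemma, (2.1) then applies after an affine change of variables. Hence $1$ is an interior point of $T_d(\mathcal A)$ among the polynomials of degree at most $d$. By separation, a compact system with no refutation of degree $d$ admits a linear functional $L$ with $L(1)=1$ and $L\ge0$ on $T_d(\mathcal A)$.

We use one known lower bound. Grigoriev [8] proved that, for odd $n\ge3$, the equations $x_i^2-x_i=0$ $(1\le i\le n)$ and $\sum_ix_i-n/2=0$ have no refutation of degree $n-1$. Let $\mathcal K_n$ consist of these equations and the bounds $0\le x_i\le1$. Modulo the equations, $x_i$ and $1-x_i$ equal their squares. Therefore $\mathcal K_n$ *has no refutation of degree* $(n-1)/2$.

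Our standing assumptions are the following.

**(H1) (geometric constraints)** $\Omega$ is a polytope with nonempty interior, given by nonconstant affine inequalities $g_j(x)\ge0$.

**(H2) (costs)** $f_1,\dots,f_m$ are polynomials of degree at most $k$, where $k\ge1$.

**(H3) (equilibrium constraints)** $F(x,y)=My+b(x)$, where $b$ is affine and all principal minors of $M$ are positive.

Under (H3) the generalized equation in (1.2) has a unique solution $y(x)$, which is Lipschitz continuous in $x$; see [6]. Put $\varphi(x):=f(x,y(x))$. The feasible set is described by the compact system $\mathcal S$:

$$g_j(x)\ge0,\qquad 0\le y_j\le1,\qquad A_j:=-y_jF_j\ge0,\qquad B_j:=(1-y_j)F_j\ge0. \tag{2.2}$$

**Definition 2.1 (Lagrangian and level-set degrees).** Let $\bar x\in\Omega$ and $\bar z:=\varphi(\bar x)$.

(i) $\mathrm{Lag}(\bar x)$ is the least $d$ such that, for every $\varepsilon>0$, the following system has a refutation of degree $d$:

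$$\mathcal D_\varepsilon:\qquad \mathcal S,\qquad f\ge\bar z,\qquad \sum_i(f_i-\bar z_i)\ge\varepsilon.$$

(ii) Suppose that $\varphi(a)<\bar z$ for some $a\in\operatorname{int}\Omega$. Then $\mathrm{Lev}(\bar x)$ is the least $d$ such that each of the following $m$ systems has a refutation of degree $d$:

$$\mathcal L_i:\qquad \mathcal S,\qquad g_j(x)>0\ \text{ for all } j,\qquad f\le\bar z,\qquad f_i=\bar z_i.$$

The degree is $\infty$ when the required $d$ or $a$ does not exist.

A refutation of $\mathcal D_\varepsilon$ is a multiplier rule in which sums of squares multiply the objectives, the constraints and their products. The certificates of Lasserre's hierarchy [12] for a positively weighted sum of the objectives yield such refutations.

**Proposition 2.2 (validity of the certificates).** *We have $\mathrm{Lag}(\bar x)<\infty$ if and only if $\bar x$ is a global Pareto maximizer. If $\mathrm{Lev}(\bar x)<\infty$, then $\varphi\le\bar z$ on $\Omega$, so $\bar x$ is a global Pareto maximizer.*

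*Proof.* Put $\sigma:=\sum_i(f_i-\bar z_i)$. Pareto maximality means that the system $\mathcal S$, $f\ge\bar z$, $\sigma>0$ has no solution. This holds if every $\mathcal D_\varepsilon$ is refuted. Conversely, the Positivstellensatz gives $-\sigma^e\in T_d$ for this system. Expanding $\sigma=\varepsilon+(\sigma-\varepsilon)$ yields $-\varepsilon^e\in T_d(\mathcal D_\varepsilon)$.

Now let $\varphi_j(x)>\bar z_j$ for some $x\in\Omega$ and some $j$. The function $\max_i(\varphi_i-\bar z_i)$ vanishes at a point of the open segment from $a$ to $x$. This point lies in $\operatorname{int}\Omega$ and gives a solution to some $\mathcal L_i$. □

**Remark 2.3 (relation to the subdifferential conditions).** The hypotheses of [3, Theorem 3.2], applied to $\varphi$ and $\Omega$, imply that no $\mathcal L_i$ has a solution. Indeed, at an interior point $x$, conditions (3.3) and (3.8) of [3] force the subdifferential $\partial\varphi(x,\bar z)$ to be empty. This is impossible at a boundary point of the epigraph of a Lipschitz mapping. The proof in [3] also shows that $\varphi\le\bar z$ on all of $\Omega$, so any interior point serves as $a$. Like our test, that theorem thus certifies a greatest objective value.

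It is not enough to impose the conditions only where $\varphi=\bar z$, as is done in [3, Corollary 4.3]. For $f(x)=(x^2-x,\,x^2-2x)$ on $[0,3]$, the point $0$ is the only one with value $(0,0)$, and both gradients there are nonzero normals. Nevertheless $f(3)=(6,3)$.

## 3. Unification of sufficient conditions under geometric constraints

We first show that a fixed case distinction, involving a fixed number of auxiliary real unknowns, can be removed from a refutation at the cost of a constant factor.

**Theorem 3.1 (elimination of auxiliary unknowns).** *Let $\mathcal P_1,\dots,\mathcal P_s$ be systems in $(c,t)\in\mathbb R^r\times\mathbb R^\ell$ such that, for every $c$, at least one of them has a solution $t$. For every $k$ there is an integer $C$, depending only on $k$ and these systems, with the following property.*

*Let $\mathcal A$ be a compact system in any number of variables $w$, and let $c(w)$ be a polynomial mapping of degree at most $k$. If each system $\mathcal A(w)\cup\mathcal P_j(c(w),t)$ has a refutation of degree $d$, then $\mathcal A$ has a refutation of degree $Cd$.*

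*Proof.* Suppose that no $C$ works. For each $\nu\in\mathbb N$ choose $\mathcal A_\nu$, $c_\nu$ and $d_\nu$ satisfying the hypothesis, together with a functional $L_\nu$ such that $L_\nu(1)=1$ and $L_\nu\ge0$ on $T_{\nu d_\nu}(\mathcal A_\nu)$. We construct an ordered field in which one of the assumed refutations is contradictory.

**Step 1: a ring of sequences.** Let $R$ be the ring of sequences $P=(P_\nu)$ of polynomials in the variables of $\mathcal A_\nu$ with $\deg P_\nu=O(d_\nu)$. Let $R_0\subset R$ be the subring of sequences of bounded degree. Let $T$ consist of the sequences for which there is $j$ with $P_\nu\in T_{jd_\nu}(\mathcal A_\nu)$ for all $\nu$. The set $T$ contains all squares and is closed under sums and products.

For $P\in R$, the number $L_\nu(P_\nu)$ is defined for large $\nu$. It is eventually nonnegative if $P\in T$. Put

$$I:=\{P\in R\mid L_\nu(P_\nu^2)=0\text{ for all large }\nu\}.$$

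By the Cauchy–Schwarz inequality, $P\in I$ if and only if $L_\nu(P_\nu Q_\nu)$ eventually vanishes for each $Q\in R$. Hence $I$ is a proper ideal, and $P^2\in I$ implies $P\in I$. Choose a prime ideal $\mathfrak p$ minimal over $I$. Since $I$ is radical,

$$P\in\mathfrak p\iff PQ\in I\ \text{ for some }Q\notin\mathfrak p. \tag{3.1}$$

By an *exponent* we mean a sequence $e$ of nonnegative integers with $e_\nu=O(d_\nu)$. We claim that

$$\gamma\in R_0\setminus\mathfrak p\ \Longrightarrow\ \gamma^e:=(\gamma_\nu^{e_\nu})\notin\mathfrak p\quad\text{for every exponent }e. \tag{3.2}$$

Otherwise $Q\gamma^e\in I$ for some $Q\notin\mathfrak p$. For large $\nu$, the numbers $a_j:=L_\nu(Q_\nu^2\gamma_\nu^{2j})$ satisfy $a_{e_\nu+1}=0$ and $a_j^2\le a_{j-1}a_{j+1}$ for $1\le j\le e_\nu$. Thus $a_1=0$. This gives $Q\gamma\in I\subset\mathfrak p$, a contradiction.

**Step 2: an ordered field.** Let $K$ be the fraction field of $R/\mathfrak p$. The fractions $\tau/Q^2$ with $\tau\in T$ and $Q\notin\mathfrak p$ include all squares and are closed under sums and products.

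None of them equals $-1$. Indeed, if $\tau+Q^2\in\mathfrak p$, then $Q'(\tau+Q^2)\in I$ for some $Q'\notin\mathfrak p$. Multiplying by $Q'$ and applying $L_\nu$ gives $QQ'\in I$, which is impossible. By the Artin–Schreier theorem [4, Chapter 1], $K$ has an ordering in which all these fractions are nonnegative.

Let $\overline K$ be the real closure of $K$, and let $K_0\subset K$ be the subfield generated by $R_0$. The elements of $\overline K$ that are algebraic over $K_0$ form a real closed field containing $\mathbb R$. By the Tarski–Seidenberg transfer principle, the assumption on $\mathcal P_1,\dots,\mathcal P_s$ holds in this field. Applying it to $c=(c_\nu)\in R_0^r$, we find an index $j$ and a solution $\theta$ of $\mathcal P_j(c,\cdot)$ whose coordinates are algebraic over $K_0$.

**Step 3: evaluation at $\theta$.** Let $\widehat R\supset R[t]$ be the ring of sequences of polynomials in $(w,t)$ of degree $O(d_\nu)$. We extend evaluation at $\theta$ from $R[t]$ to $\widehat R$.

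Choose $Q_i\in R_0[t_i]$ of positive degree with $Q_i(\theta_i)=0$, all having the same leading coefficient $\gamma\notin\mathfrak p$. Let $J\subset\widehat R$ be the ideal they generate. Call a polynomial *reduced* if its degree in each $t_i$ is less than that of $Q_i$. Division with remainder shows that every $P\in\widehat R$ satisfies

$$\gamma^eP\equiv W\pmod J \tag{3.3}$$

for some exponent $e$ and some reduced $W\in R[t]$. Here any exponent with $e_\nu\ge\deg P_\nu$ will do, and the quotients and remainder have degree $O(e_\nu)$.

If a reduced $W$ lies in $J$, then $W_\nu=0$ whenever $\gamma_\nu\ne0$, by uniqueness of remainders over the field $\mathbb R(w)$. Hence $\gamma W=0$ and $W(\theta)=0$. Dividing within $R[t]$, we see that every $W\in R[t]\cap J$ vanishes at $\theta$. In view of (3.2), the formula

$$\phi(P):=W(\theta)/\gamma^e,\qquad\text{for any }e\text{ and }W\in R[t]\text{ satisfying (3.3)},$$

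therefore defines a ring homomorphism $\phi:\widehat R\to\overline K$ that extends evaluation at $\theta$.

**Step 4: two properties of $\phi$.** First, let $P_\nu=\sum_l\tau_{\nu l}q_{\nu l}^2$, where each $\tau_{\nu l}$ is a product of constraints of $\mathcal A_\nu$ and each term has degree at most $2d_\nu$. The number of terms may depend on $\nu$. We claim that $\phi(P)\ge0$.

Take $e_\nu=d_\nu$, and let $\sum_\alpha\rho_{\nu l\alpha}t^\alpha$ be the remainder of $\gamma_\nu^{e_\nu}q_{\nu l}$. Define a matrix $\Gamma$ over $R$, indexed by the finitely many reduced monomials, by

$$(\Gamma_{\alpha\alpha'})_\nu:=\sum_l\tau_{\nu l}\,\rho_{\nu l\alpha}\,\rho_{\nu l\alpha'}.$$

For every vector $\xi$ over $R$ we have $\xi^\top\Gamma\xi\in T$. Thus $\Gamma$ is positive semidefinite over $K$. Diagonalizing by congruence, we see that it remains so over $\overline K$. Consequently

$$\phi(P)=\gamma^{-2e}\sum_{\alpha,\alpha'}\Gamma_{\alpha\alpha'}\theta^{\alpha}\theta^{\alpha'}\ge0.$$

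Second, let $h\in R_0[t]$ satisfy $h(\theta)\ne0$. We claim that $\phi(h^e)\ne0$ for every exponent $e$. Since $K_0[\theta]$ is a field, there are $h'\in R_0[t]$ and $\gamma'\in R_0\setminus\mathfrak p$ with $h(\theta)h'(\theta)=\gamma'$. In $\widehat R$, the element $hh'-\gamma'$ divides $(hh')^e-(\gamma')^e$. Hence $\phi(h^e)\,\phi((h')^e)=(\gamma')^e$, which is nonzero by (3.2).

**Step 5: conclusion.** For each $\nu$, multiply the refutation of $\mathcal A_\nu\cup\mathcal P_j(c_\nu,t)$ by its product $\mu_\nu$ of strict inequalities. Absorbing repeated factors into the squares, we obtain an identity in $\widehat R$:

$$\mu^2+\sum_hhP_h+\sum_GGP_G=0.$$

Here $h$ runs over the finitely many square-free products of inequalities of $\mathcal P_j(c,t)$, and $G$ runs over its equations. Each $P_h$ has the form considered in Step 4. Thus $\phi(\mu)\ne0$, $\phi(hP_h)\ge0$ and $\phi(G)=0$. Applying $\phi$ to the identity gives a contradiction. □

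We now formalize the idea of a sufficient condition that works along line segments. Its systems list the events that the hypotheses of the condition exclude.

**Definition 3.2 (segment criteria).** Fix $m$ and $k$. A *segment criterion* is a finite family of systems $\mathcal P_j(\lambda,q,t)$. Their unknowns are a parameter vector $\lambda$, the coefficients of $m$ univariate polynomials $q=(q_1,\dots,q_m)$ of degree at most $k$, and a number $t$. We require that, for all $\lambda$ and $q$ with $q(1)\in\mathbb R^m_+\setminus\{0\}$, some $\mathcal P_j$ holds at some $t\in[0,1]$.

For (1.1) and $a\in\Omega$, put $q^x(t):=f(a+t(x-a))-\bar z$. The criterion is *verified at $\bar x$ in degree $d$* if, for some $a$ and $\lambda$, each of the systems

$$x\in\Omega,\qquad 0\le t\le1,\qquad \mathcal P_j(\lambda,q^x,t)$$

in the unknowns $(x,t)$ has a refutation of degree $d$.

**Theorem 3.3 (unification of segment criteria).** *For every segment criterion there is a constant $C$ with the following property. If the criterion is verified in degree $d$ at a point $\bar x$ of a problem (1.1) satisfying (H1) and (H2), then $\mathrm{Lag}(\bar x)\le Cd$.*

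*Proof.* Apply Theorem 3.1 to $\mathcal A=\mathcal D_\varepsilon$. Let $c(x)$ consist of $\lambda$ and the coefficients of $q^x$, which have degree at most $k$ in $x$. Use the systems $\mathcal P_j$ with $0\le t\le1$ added, the $m$ systems $q_i(1)<0$, and the system $\sum_iq_i(1)\le0$. Together they cover every value of $c$. The last $m+1$ systems contradict constraints of $\mathcal D_\varepsilon$ in degree $k$. The resulting constant does not depend on $\varepsilon$. □

The two approaches discussed in the introduction are special cases.

**Corollary 3.4 (convexity-type and level-set conditions).** *Consider (1.1) under (H1) and (H2). Then $\mathrm{Lag}(\bar x)\le C(m,k)\,d$ in each of the following cases.*

(i) *For some $\lambda>0$, the function $\psi:=\langle\lambda,f\rangle$ satisfies $\nabla\psi(\bar x)\in N(\bar x;\Omega)$, and its concavity is certified by a refutation of degree $d$ of*

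$$x,x'\in\Omega,\qquad \langle\nabla^2\psi(x)(x'-x),x'-x\rangle>0.$$

(ii) *There is $a\in\Omega$ with $f(a)<\bar z$ such that, for each $i$, both of the following systems have refutations of degree $d$:*

$$x,x'\in\Omega,\quad f(x)\le\bar z,\quad f_i(x)=\bar z_i,\quad \langle\nabla f_i(x),x'-x\rangle>0; \tag{3.4}$$

$$x\in\Omega,\quad f(x)\le\bar z,\quad f_i(x)=\bar z_i,\quad \langle\nabla f_i(x),x-a\rangle\le0. \tag{3.5}$$

*Proof.* We use the substitution $(x,x')\mapsto(a+t(x-a),x)$. It at most doubles the degree of a refutation, because

$$g_j(a+t(x-a))=(1-t)g_j(a)+t\,g_j(x). \tag{3.6}$$

In case (i), take $a=\bar x$ and the criterion whose systems are the single inequalities

$$\lambda_i\le0,\qquad \langle\lambda,q(0)\rangle>0,\qquad \langle\lambda,q'(0)\rangle>0,\qquad (1-t)^2\langle\lambda,q''(t)\rangle>0.$$

If none holds for any $t\in[0,1]$, concavity gives $\langle\lambda,q(1)\rangle\le0$ with $\lambda>0$. So this is a segment criterion. For our data, the first two kinds are false statements about constants. The third is refuted in degree one by the Farkas lemma, and the fourth by the substitution.

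In case (ii), take for each $i$ the three systems

$$\{q_i(0)\ge0\},\qquad \{q(t)\le0,\ q_i(t)=0,\ (1-t)q_i'(t)>0\},\qquad \{q(t)\le0,\ q_i(t)=0,\ tq_i'(t)\le0\}.$$

If $q(0)<0$ and some $q_j(1)>0$, then $\max_iq_i$ vanishes at some $t\in(0,1)$, where a system of the second or third kind holds. So this is also a segment criterion. The first kind is false for our data, and the other two are the images of (3.4) and (3.5) under the substitution. □

For polynomial $f$, condition (3.8) of [3] says exactly that the systems (3.4) have no solutions. Given this, and for $a\in\operatorname{int}\Omega$, condition (3.3) of [3] says exactly that the systems (3.5) have none.

**Remark 3.5 (comparisons with previous results).** Lombardi, Perrucci and Roy [13, Theorem 3.1.3] remove the intermediate value theorem from a refutation with an explicit degree estimate that does not involve the number of variables. The existence of some dimension-free bound in Theorem 3.1 is therefore in the spirit of their work.

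The point of Theorem 3.1 is that the bound is *linear* in $d$ for an arbitrary fixed case distinction, strict inequalities included. The standard identity for merging the cases $P=0$ and $P\ne0$ multiplies degrees, and (3.2) avoids this loss. In return we need compactness, and our constant is not explicit.

Deriving degree bounds from real closed fields built out of sequences is a classical method; see [16]. Corollary 3.4(i) is close to the result of Helton and Nie [10] for polynomials whose Hessian is a sum of squares. Case distinctions whose size grows with the problem can lower the degree substantially; see [1].

**Example 3.6 (a barrier in convex maximization).** Let $n\ge3$ be odd, and maximize $f(x)=\sum_i(x_i^2-x_i)$ subject to $x\in[0,1]^n$ and $\sum_ix_i=n/2$. We eliminate $x_n$ to meet (H1). The maximum is $-1/4$.

Since $f$ is convex, the systems (3.4) and (3.5) have no solutions when $\bar x$ is a maximizer and $a$ is the center of $\Omega$. Thus the level-set conditions hold. However, a refutation of $\mathcal D_{1/4}$ gives one of $\mathcal K_n$ of the same degree, so $\mathrm{Lag}(\bar x)>(n-1)/2$. By Theorem 3.3, no fixed segment criterion can be verified for these problems in degree $o(n)$.

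## 4. Separation of sufficient conditions under equilibrium constraints

We begin with upper bounds on the advantage of the level-set test in (1.2).

**Theorem 4.1 (upper bounds under equilibrium constraints).** *Assume (H1)–(H3).*

(i) *There is a constant depending only on $m$, $k$ and $p$ such that $\mathrm{Lag}(\bar x)\le C(m,k,p)\,\mathrm{Lev}(\bar x)$.*

(ii) *If $f$ is affine, then $\mathrm{Lag}(\bar x)\le2p+1$ at every global Pareto maximizer. In particular, one can take $C(m,1,p)=2p+1$.*

*Proof.* (i) Let $d=\mathrm{Lev}(\bar x)<\infty$, let $a$ be as in Definition 2.1, and put $x_t:=a+t(x-a)$. We apply Theorem 3.1 to $\mathcal D_\varepsilon$ with auxiliary unknowns $(t,y')\in\mathbb R^{1+p}$. Let $c(x,y)$ consist of $y$, the constant vector $y(a)$, and the coefficients of

$$Q(t,y'):=f(x_t,y')-\bar z\qquad\text{and}\qquad F(x_t,y')$$

as polynomials in $(t,y')$. The length and degree of $c$ are bounded in terms of $m$, $k$ and $p$.

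Consider the following inequalities on $c$:

- all principal minors of $M$ are positive;
- $y(a)$ and $y$ satisfy the equilibrium inequalities of (2.2) at $t=0$ and $t=1$, respectively;
- $Q(0,y(a))<0$, $Q(1,y)\ge0$ and $\sum_iQ_i(1,y)>0$.

Take the negation of each of these inequalities as a separate system. Together with $\mathcal D_\varepsilon$, each has a refutation of degree $\max\{k,2\}$.

If all the inequalities hold for some value of $c$, then the equilibrium depends continuously on $t$. The intermediate value theorem then gives, for some $i$, a solution to the system

$$0\le t<1,\qquad y'\text{ satisfies the equilibrium inequalities at }t,\qquad Q(t,y')\le0,\qquad Q_i(t,y')=0.$$

To refute this system, substitute $(x_t,y')$ in the refutation of $\mathcal L_i$. By (3.6) and $g_j(a)>0$, a product of $e$ strict inequalities becomes a positive multiple of $(1-t)^e$ plus an element of $T_{2d}$. We obtain a refutation of degree $2d$, and Theorem 3.1 applies.

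(ii) We use a product argument of the kind employed for complementarity problems in [17]. For disjoint $J_0,J_1\subset\{1,\dots,p\}$, put $\mu:=\prod_{j\in J_0}B_j\prod_{j\in J_1}A_j$. We prove that $-\mu\in T_{2p+1}(\mathcal D_\varepsilon)$ by downward induction on $|J_0\cup J_1|$.

Add to the affine inequalities of $\mathcal D_\varepsilon$ the conditions $-y_j\ge0$, $F_j\ge0$ for $j\in J_0$, the conditions $y_j-1\ge0$, $-F_j\ge0$ for $j\in J_1$, and $\pm F_j\ge0$ for all other $j$. Any solution would solve $\mathcal D_\varepsilon$, so there is none. By the Farkas lemma, $-1$ is a nonnegative combination of these affine functions. Multiply this identity by $\mu$ and use

$$-y_jB_j=(1-y_j)A_j,\quad F_jB_j=(1-y_j)F_j^2,\quad (y_j-1)A_j=y_jB_j,\quad -F_jA_j=y_jF_j^2.$$

For $j\notin J_0\cup J_1$, both of $\pm\mu F_j=\pm(\mu B_j-\mu A_j)$ lie in $T_{2p+1}$ by the induction hypothesis. This proves the claim, and the case $\mu=1$ is the required refutation. □

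The next theorem shows that the order $p$ is attained by bilevel programs with a strongly convex lower level. We write $\mathbf 1$ for the vector of ones.

**Theorem 4.2 (separation for bilevel programs).** *For every $m\ge1$ and infinitely many $p$, there is a problem (1.2) with affine objectives, a symmetric positive definite matrix $M$, and rational data of size polynomial in $m+p$, together with a point $\bar x$ of value $\bar z=\mathbf 1$, such that*

$$\mathrm{Lev}(\bar x)\le10\qquad\text{and}\qquad\mathrm{Lag}(\bar x)>p/6.$$

*Moreover, the system $\mathcal S$, $f\ge3\cdot\mathbf 1$ has no refutation of degree at most $p/6$. Here $3$ is the maximum of each $f_i$ when the equilibrium constraint is relaxed to $y\in[0,1]^p$.*

*Proof.* The lower level will contain a circuit that adds bits. The level-set inequalities force this circuit to operate, whereas at larger objective values it is switched off.

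**Step 1: the problem.** Let $r\ge3$ and $n:=2^r-1$. The upper-level variables are $\xi\in[0,1]^m$ and $x\in[0,1]^n$ with $\sum_ix_i=n/2$. We treat $x_n$ as an abbreviation for $n/2-\sum_{i<n}x_i$, so that (H1) holds.

A *full adder* replaces three wires $a_1,a_2,a_3$ of weight $2^j$ by a sum wire $s$ of weight $2^j$ and a carry wire $c$ of weight $2^{j+1}$. Start with the wires $x_1,\dots,x_n$ of weight one. For $j=0,1,\dots,r-2$, apply $2^{r-j-1}-1$ adders at weight $2^j$. After these $n-r$ adders, one wire $b_j$ of each weight $2^j$, $0\le j<r$, remains.

The lower-level variables $y_1,\dots,y_p$ are, in this order, $\zeta_1,\dots,\zeta_n$, then $\alpha$ and $\omega$, and then the pairs $c,s$ of the successive adders. Thus $p=3n+2-2r\le3n-4$. Put $\Delta:=\sum_i(x_i-\zeta_i)$. To each $y_j$ we assign a constant $y_j^*$ and an affine function $\ell_j$ of $x$ and the earlier variables:

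| $y_j$ | $\ell_j$ | $y_j^*$ |
|---|---|---|
| $\zeta_i$ | $2x_i-1$ | $0$ |
| $\alpha$ | $2-\Lambda\Delta$ | $1$ |
| $\omega$ | $6\alpha-4$ | $1$ |
| $c$ | $3(a_1+a_2+a_3)-4-9\omega$ | $0$ |
| $s$ | $3(a_1+a_2+a_3-2c)-1-9\omega$ | $0$ |

For constants $\Lambda,\theta>0$ to be chosen in Step 3, define

$$f_i:=\xi_i+2\alpha,\qquad \Phi:=\sum_{j=1}^p\theta^j\Big(\tfrac12y_j^2-(y_j-y_j^*)\ell_j\Big),\qquad F:=\nabla_y\Phi.$$

Then

$$\theta^{-j}F_j=y_j-\ell_j+\eta_j,\qquad \eta_j:=-\sum_{l>j}\theta^{l-j}(y_l-y_l^*)\frac{\partial\ell_l}{\partial y_j}.$$

We divide $A_j$ and $B_j$ by $\theta^j$, which does not change the cones $T_d$. Omitting the terms $\eta_j$ gives the polynomials $A_j^0:=y_j(\ell_j-y_j)$ and $B_j^0:=(1-y_j)(y_j-\ell_j)$.

**Step 2: an identity for the circuit.** Let $\mathcal B$ consist of the bounds $0\le z\le1$ on all variables, together with $\alpha\le1/2$. Write $P\preceq P'$ if

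$$P'-P=\tau_0+\sum_{y_j\ne\alpha}(\tau_jA_j^0+\tau_j'B_j^0),\qquad \tau_0\in T_8(\mathcal B),\quad \tau_j,\tau_j'\in T_6(\mathcal B).$$

Put $e(z):=z(1-z)$ and $E:=\sum_ie(x_i)$.

We use the following observation. Let $P(z_1,\dots,z_j)$ be nonnegative on $\{0,1\}^j$, and let $d\ge\max\{j,\deg P,2\}$. Then, for a constant $C$ depending only on $P$,

$$P+C\sum_ie(z_i)\in T_d(\mathcal B). \tag{4.1}$$

Indeed, $P=\sum_vP(v)\chi_v+\sum_iP_i\,e(z_i)$, where $\chi_v$ is the multilinear indicator of the vertex $v$ and $\deg P_i\le d-2$. Now apply (2.1) to each $P_i$.

First, the identity

$$-\omega=A^0_\omega+6\omega(\tfrac12-\alpha)+\omega^2 \tag{4.2}$$

gives $e(\omega)\preceq0$.

Next, let $z$ be an output of an adder, and let $\ell$ be its affine function. We have $e(z)(\ell-z)=(1-z)A_z^0=-zB_z^0$ and

$$e(z)\,\ell(\ell-1)=-e(z)^2+e(z)(\ell-z)(\ell+z-1).$$

Together with (2.1), this yields $e(z)\,\ell(\ell-1)\preceq0$. The function $\ell$ involves at most five variables $z'$. At vertices it takes integer values congruent to $2$ modulo $3$, so $\ell(\ell-1)\ge2$ there. Apply (4.1) to $\ell(\ell-1)-2$ with $d=5$ and multiply by $e(z)$. This gives

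$$2e(z)\preceq C\,e(z)\sum_{z'}e(z')\preceq C\sum_{z'}e(z')$$

with an absolute constant $C$. By induction along the circuit,

$$e(z)\preceq2^{O(n)}E\qquad\text{for every wire }z. \tag{4.3}$$

Now fix an adder and put $P:=a_1+a_2+a_3-s-2c$. Consider a vertex $v$ of the cube in the six variables $a_1,a_2,a_3,c,s,\omega$. If $\omega=0$ and $A_c^0,B_c^0,A_s^0,B_s^0$ are nonnegative at $v$, then $c$ and $s$ are the correct carry and sum bits, so $P(v)=0$. Hence for each $v$ with $P(v)\ne0$ there is

$$G_v\in\{-\omega,\,A_c^0,\,B_c^0,\,A_s^0,\,B_s^0\}\qquad\text{with }G_v(v)\le-1.$$

The polynomials $\pm P-3\sum_v\chi_vG_v$ are nonnegative at all vertices. By (4.1) with $d=8$, (4.2) and (4.3), we get $\pm P\preceq2^{O(n)}E$. Summing over the adders with their weights yields

$$\pm D\preceq2^{O(n)}E,\qquad\text{where } D:=\sum_{j<r}2^jb_j-\frac n2. \tag{4.4}$$

Put $b:=b_{r-1}$, $\sigma:=\sum_{j<r-1}2^jb_j$ and $\sigma':=\sum_{j<r-1}2^j(1-b_j)$. Since $n/2=2^{r-1}-1/2$, we have

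$$bD-(1-b)D=\tfrac12+b\sigma+(1-b)\sigma'-2^re(b).$$

Multiply the two relations (4.4) by $b$ and $1-b$, respectively, and add them. Then use (4.3) for $e(b)$. Finally, $E\preceq\Delta$, because

$$x_i-\zeta_i-e(x_i)=(x_i-\zeta_i)^2+A^0_{\zeta_i}.$$

We arrive at an identity

$$\Delta-2\kappa=\tau_0+\sum_{y_j\ne\alpha}(\tau_jA_j^0+\tau_j'B_j^0),\qquad \tau_0\in T_9(\mathcal B),\quad\tau_j,\tau_j'\in T_7(\mathcal B), \tag{4.5}$$

where $\kappa=2^{-C_1n}$ for an absolute positive integer $C_1$. The construction gives $\|\tau_j\|,\|\tau_j'\|\le2^{O(n)}$, and it involves neither $\Lambda$ nor $\theta$.

**Step 3: the level-set certificate.** Put $\Lambda:=4/\kappa$ and $\theta:=2^{-C_2n}$. For a large absolute integer $C_2$, the following hold:

- $\|\eta_j\|\le1/4$ for all $j$.
- Replacing $A_j^0,B_j^0$ by $A_j,B_j$ changes the right side of (4.5) by a polynomial of norm at most $\kappa$.
- The Hessian $M$ of $\Phi$ in $y$ is positive definite. Indeed, dividing its $(j,l)$ entry by $\theta^{(j+l)/2}$ gives a matrix with unit diagonal and off-diagonal entries $O(\Lambda\sqrt\theta)$.

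We have $\frac12-\alpha=\frac12\big(\xi_i+(1-f_i)\big)\in T_1(\mathcal L_i)$. Hence (4.5) and (2.1) give $\Delta-\kappa\in T_9(\mathcal L_i)$, and therefore

$$-\alpha=A_\alpha+\Lambda\alpha(\Delta-\kappa)+\alpha^2+\alpha(1+\eta_\alpha)\in T_{10}(\mathcal L_i).$$

It follows that $-(1-\xi_i)=-2\alpha+(f_i-1)\in T_{10}(\mathcal L_i)$. Since $1-\xi_i>0$ is an inequality of $\mathcal L_i$, this is a refutation.

At an equilibrium, $y_j$ is the projection of $\ell_j-\eta_j$ onto $[0,1]$. For $x=\frac12\mathbf 1$ this gives $\zeta_i\le1/4$, hence $\Delta\ge\kappa$ and $\alpha=0$. So the point $\bar x$ with $\xi=\mathbf 1$ and $x=\frac12\mathbf 1$ has value $\mathbf 1$, while the center of $\Omega$ has value $\frac12\mathbf 1$. Thus $\mathrm{Lev}(\bar x)\le10$.

**Step 4: the lower bound.** Substitute $\xi=\mathbf 1$, $\zeta_i=x_i$, $\alpha=\omega=1$, and $0$ for all adder outputs. Then $\Delta$ and all $\eta_j$ vanish, and $f_i=3$. The pairs $(A_j,B_j)$ become:

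- $\big(x_i^2-x_i,\ (1-x_i)^2\big)$ for $\zeta_i$;
- $(1,0)$ for $\alpha$ and $\omega$;
- $\big(0,\ 4+3\sum_l(1-a_l)\big)$ for $c$;
- $\big(0,\ 1+3\sum_l(1-a_l)\big)$ for $s$.

Here each $a_l$ is $0$ or some $x_i$. Thus every constraint $G$ is mapped into $T_{\deg G}(\mathcal K_n)$. A refutation of $\mathcal S$, $f\ge3\cdot\mathbf 1$, or of $\mathcal D_1$, therefore gives a refutation of $\mathcal K_n$ of the same degree. This degree exceeds $(n-1)/2>p/6$. □

Adding dummy variables with $F_j=y_j$ gives a gap of order $p$ for all large $p$.

The problem in Theorem 4.2 was built for the purpose. We next exhibit a similar gap in a standard model. Let $P_1,P_2$ be stochastic $p\times p$ matrices, let $0<\gamma<1$, and put $\beta:=1-\gamma$. The upper level chooses rewards $x=(x_{ia})\in[-1,0]^{2p}$ and maximizes the vector $v$ of state values, determined by the Bellman equation

$$v_i=\max_{a=1,2}\big(x_{ia}+\gamma(P_av)_i\big),\qquad i=1,\dots,p. \tag{4.6}$$

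The maximum principle says that $v\le0$, so $\bar x=0$ is optimal.

To write this problem in the form (1.2), introduce the slacks

$$s_{ia}:=v_i-x_{ia}-\gamma(P_av)_i,\qquad\text{and put}\quad y_i:=\beta s_{i1},\quad F_i:=s_{i2},\quad f:=v.$$

Then $v$ and $F$ are linear in $(x,y)$, and $M=\beta^{-1}(I-\gamma P_2)(I-\gamma P_1)^{-1}$. Each principal minor of $M$ is a positive multiple of $\det(I-\gamma P)/\det(I-\gamma P_1)$ for a stochastic matrix $P$, so (H3) holds. The solution of (4.6) satisfies $0\le s_{i1}\le1/\beta$. Hence it corresponds to the unique equilibrium in $[0,1]^p$.

**Theorem 4.3 (separation for Bellman equations).** *There are absolute constants $c,C>0$ with the following property. For all large $p$ there are stochastic matrices $P_1,P_2$ with entries in $\{0,\frac12,1\}$ such that, whenever $0<1-\gamma\le2^{-Cp^2}$, the above problem with $m=p$ objectives satisfies*

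$$\mathrm{Lev}(0)\le2\qquad\text{and}\qquad\mathrm{Lag}(0)>cp.$$

*Proof.* The center of $\Omega$ has negative values in all states. Expand the identity $A_i/\beta+s_{i1}s_{i2}=0$, using $s_{ia}=(-x_{ia})+\gamma(P_a(-v))_i+v_i$. This gives $-x_{i1}x_{i2}\in T_2(\mathcal L_i)$, so $\mathrm{Lev}(0)\le2$.

For the lower bound, we construct a measure on solutions of the undiscounted equation. We then show that polynomials of low degree cannot detect a small discount.

**Step 1: the transitions.** For each state and action, draw two arcs whose heads are independent and uniformly distributed. The action follows each arc with probability $1/2$. Put $\rho:=192^{-2}$. For $1\le j\le\rho p$, the probability that some set of $j$ states contains both ends of more than $3j/2$ arcs is at most

$$\binom pj2^{4j}(j/p)^{3j/2}\le\big(48\sqrt{j/p}\big)^j\le4^{-j}.$$

We may therefore fix the arcs so that

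$$\text{every set }U\text{ with }|U|\le\rho p\text{ contains at most }3|U|/2\text{ arcs}. \tag{4.7}$$

Let $d$ be the largest integer with $4d+1\le\rho p$. Call $U$ *avoidable* if every state outside $U$ has an action with no arc into $U$.

Every set $U_0$ of at most $d$ states lies in an avoidable set of at most $4d$ states. To see this, repeatedly add a state both of whose actions have an arc into the current set. Each addition creates at least two internal arcs. After $3|U_0|+1$ additions we would have $4|U_0|+1$ states and at least $6|U_0|+2$ internal arcs, contradicting (4.7).

**Step 2: the measure.** We use the affine coordinates $s_{ia}$ and $\eta:=2\cdot\mathbf 1-v$. In these coordinates,

$$-x_{ia}=u_{ia}-\beta\big(2-(P_a\eta)_i\big),\qquad\text{where } u_{ia}:=s_{ia}+\eta_i-(P_a\eta)_i.$$

The *generators at state $i$* are the affine functions

$$s_{ia},\qquad 1-s_{i1},\qquad 1-\eta_i,\qquad -x_{ia},\qquad 1+x_{ia}\qquad(a=1,2).$$

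Their *undiscounted versions* are obtained by setting $\beta=0$.

Let $U$ be avoidable with $|U|\le4d$. Let $\pi$ choose one action at each state, in such a way that no chosen arc enters $U$ from outside. Under $\pi$, every state of $U$ can reach the complement of $U$. Otherwise the states that cannot would form a nonempty set $U'$ containing at least $2|U'|$ arcs, contrary to (4.7). Consequently the expected exit times $\tau_i$ from $U$ satisfy

$$\tau_i-(P_{\pi(i)}\tau)_i=1\ \text{ on }U,\qquad \tau_i=0\ \text{ off }U,\qquad 0\le\tau_i\le H:=p2^p.$$

Put $\delta:=1/(16H)$. In the coordinate subspace defined by $\eta_i=0$ for $i\notin U$ and $s_{i\pi(i)}=0$ for all $i$, consider the cube $Z_{U,\pi}$ given by

$$\eta_i\in\frac{\tau_i}{8H}+[0,\delta]\quad(i\in U),\qquad s_{ia}\in\frac12+[0,\delta]\quad(a\ne\pi(i)).$$

On this cube we have $0\le\eta_i\le3/16$, and:

- $u_{i\pi(i)}\in[\delta,3\delta]$ for $i\in U$;
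- $u_{i\pi(i)}=0$ for $i\notin U$;
- $u_{ia}\in[5/16,3/4]$ for $a\ne\pi(i)$.

Thus all undiscounted generators take values in $[0,1]$. Those at a state $i\in U$, other than $s_{i\pi(i)}$, are at least $\delta$.

Let $\nu$ be the average of the uniform probability measures on these cubes, of which there are at most $4^p$. All products $s_{i1}s_{i2}$ vanish on the support of $\nu$.

**Step 3: positivity.** Let $G$ be a product of $j$ generators, and let $2\deg q+j\le d$. We claim that

$$\int q^2G\,d\nu\ge0\qquad\text{whenever }\beta\le2^{-Cp^2}. \tag{4.8}$$

Let $G_s$ be the product of the factors $s_{ia}$ of $G$. Delete from $q$ every monomial whose product with $G_s$ is divisible by some $s_{i1}s_{i2}$. This does not change the integral. If nothing remains, we are done. Otherwise normalize $q$ so that its largest coefficient has absolute value one, and let $\mathfrak m$ be the corresponding monomial.

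At most $d$ states index the variables of $\mathfrak m$ and the factors of $G$. Enclose them in an avoidable set $U$ with $|U|\le4d$. For $i\in U$, choose $\pi(i)$ so that $s_{i\pi(i)}$ does not divide $\mathfrak mG_s$. Outside $U$, choose actions avoiding $U$. On $Z_{U,\pi}$, the undiscounted product $G^0$ is at least $\delta^d$. The restriction of $q$ to this cube still has coefficient $\pm1$ at $\mathfrak m$.

Expand this restriction in the orthonormal product Legendre basis of the cube. At most $2^{3p}$ basis elements have degree at most $d$. Their coefficients are bounded by $(C_3/\delta)^d$ for an absolute constant $C_3$. Therefore the mean of $q^2$ over the cube is at least $2^{-6p}(\delta/C_3)^{2d}$. Since $G^0\ge0$ on the whole support of $\nu$,

$$\int q^2G^0\,d\nu\ \ge\ 4^{-p}\,\delta^d\,2^{-6p}(\delta/C_3)^{2d}\ \ge\ 2^{-C_4p^2}.$$

On the support of $\nu$ we also have $q^2\le2^{O(p)}$ and $|G-G^0|\le2^{O(p)}\beta$. This proves (4.8) for a large absolute constant $C$.

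**Step 4: conclusion.** On the support of $\nu$ we have

$$A_i=0,\qquad y_i=\beta s_{i1},\qquad 1-y_i=\gamma+\beta(1-s_{i1}),\qquad B_i=(1-y_i)s_{i2},\qquad v_i-1=1-\eta_i.$$

Hence every element of $T_d(\mathcal D_1)$ agrees there with a sum of terms $q^2G$ as in (4.8), and so has nonnegative integral. Thus $-1\notin T_d(\mathcal D_1)$, which gives $\mathrm{Lag}(0)>d$. □

**Remark 4.4 (comparisons with previous lower bounds).** It is known that the knapsack equations, although hard for single identities [8], have short proofs when intermediate inequalities may be reused [9]. Theorem 4.2 places such reasoning in a strongly convex lower-level problem, in a way that makes it available on the level set but not to a Lagrangian certificate.

The maximum principle in Theorem 4.3 is a real-valued relative of the ordering principle. For the Boolean ordering principle on $n$ elements, Potechin [15] proved that the sum-of-squares degree is $n^{1/2+o(1)}$, also starting from a measure on near-solutions. Galesi and Lauria [7] proved a linear bound in polynomial calculus for the ordering principle on expanders, and our closure argument follows that line of work. Theorem 4.3 concerns a different system and does not improve the Boolean bounds.

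## 5. Concluding remarks

Measured by certificate degree, the unification problem of [3] has two different answers for the polynomial models considered here. Under polyhedral constraints, with the number and degree of the objectives fixed, one necessary and sufficient Lagrangian condition subsumes both approaches up to a constant factor. Under equilibrium constraints it does not do so uniformly in $p$, and for affine objectives the worst-case loss has order exactly $p$. In that setting the level-set test can use the existence and continuity of equilibria along a whole segment, while a Lagrangian identity works with the constraints at a single point.

Several questions remain open:

- The constants in Theorems 3.3 and 4.1(i) are not explicit, and their growth in $m$ and $k$ is undetermined.
- We do not know whether Theorem 4.3 holds when $(1-\gamma)^{-1}$ is polynomial in $p$.
- Our lower bounds do not exclude reformulations with additional variables.
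- The nonsmooth, infinite-dimensional setting of [3] would require a measure of verification cost other than degree.
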